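# Learning Constrained Power Control Equilibria When the Environment Is Stationary Only on Average

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cognitive radio users with finitely many power levels play a repeated game under shared, additive and strictly feasible interference constraints. Each user observes only its own utility and a common interference report, both with bounded second moments. For diagonally concave games, Zhou, Chang and Copeland stated convergence with squared error $o(t^{-\nu})$, $\nu<1/3$. We study environments in which only the time averages of the mean responses converge. This convergence may be arbitrarily slow, and the environment may react to past play. If every user's power affects the mean interference, we give a rule whose played strategies converge almost surely to the equilibrium set, for arbitrary utilities. For diagonally concave games with known weights, a second rule also converges to that set and adapts to the unknown speed of the environment. If the averages converge at rate $t^{-\alpha}$, $\alpha<1/2$, play reaches one equilibrium at that rate, up to an arbitrarily slowly growing factor. Under independent or finite-state Markov fading, the squared error is $O(\ln\ln t/t)$ almost surely, with a constant depending on the game and the sample path. Lower bounds show that neither order can be improved, and that convergence to a single point cannot be guaranteed without a condition on the speed.**

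***Index Terms*—Cognitive radio, power control, repeated games, Nash equilibrium, non-stationary environment, learning rate.**

## I. Introduction

Cognitive radio (CR) users share spectrum with primary users (PUs) and must keep the interference at each PU below a threshold. They typically know neither the channel gains nor each other's strategies. Zhou, Chang and Copeland [1] modeled this as a constrained repeated game. They proposed a Bush–Mosteller scheme driven by each user's realized rate and the interference reported by the PUs. Their Theorems 5 and 6 state that, in a diagonally concave game, strategies and multipliers converge to an equilibrium with squared error $o(t^{-\nu})$ for $\nu<1/3$.

The environment in [1] is required only to be stationary on average. This is a weak requirement. The environment may substitute a different game on any set of slots of density zero, or add a bias that vanishes arbitrarily slowly. Any fixed schedule of vanishing exploration can therefore be overwhelmed. The proof in [1] identifies the conditional mean in each slot with its long-run average, so it does not address these effects. In fact, Theorem 3(c) below shows that no rule can guarantee convergence to a single equilibrium from stationarity on average and non-strict diagonal concavity.

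This paper proves three results in that environment, under bounded second moments and Slater's condition.

1. **Convergence for arbitrary utilities (Theorem 1).** Suppose each user causes more mean interference at its highest power than at its lowest. Then the played strategies can be made to converge almost surely to the equilibrium set. No diagonal concavity, uniqueness, mixing or speed of averaging is required.
2. **Learning rate (Theorem 2).** In diagonally concave games with known weights, one rule converges to the equilibrium set in every such environment and adapts to its speed. For the Markov fading used in [1], the squared error improves from order $t^{-1/3}$ to $\ln\ln t/t$. Equilibria may be non-unique or lie on the boundary.
3. **Lower bounds (Theorem 3).** The squared-error order $\ln\ln t/t$ is optimal, as is the error order $t^{-\alpha}$ in slower environments.

Section II reviews earlier work. Sections III and IV give the model and the problem, and Section V the properties of equilibria. Section VI presents the algorithms and Section VII analyzes them. Section VIII treats the transmission-rate game, and Section IX concludes. Theorem 2 is proved in the Appendix.

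## II. Related Works

The scheme of [1] is close to the constrained learning automata of Poznyak and Najim [2]. For shared linear constraints and continuous actions, Tatarenko and Kamgarpour [3] treat fixed, strongly monotone games. Their mean-square exponents are about $1/4$ with one-point feedback and up to $4/7$ with two-point feedback.

For fixed zero-sum matrix games with bandit feedback, Fiegel et al. [4], [5] obtain a last-iterate gap $\tilde O(t^{-1/4})$. The order $\tilde O(t^{-1/2})$ is obtained in [6], [7] when the opponent's actions are observed. Those results, and the lower bound in [4], are uniform over games. Our rates hold along sample paths in each fixed game, with hidden actions, and we make no uniform claim.

Regret testing [8], [9] learns equilibria of fixed unconstrained games without monotonicity. For time-varying games, Duvocelle et al. [10] prove payoff-based convergence when the stage games themselves converge to a strictly monotone game, with step sizes matched to the speed. Here the stage games need not converge. We know of no earlier proof of the guarantees in Theorems 1 and 2.

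Several tools are borrowed. Algorithm 1 signals through transmit power, as in [11], and transmits forecast errors in the manner of [12]. Playing a fixed point of a common continuous forecast comes from calibrated learning [13]. Lemma 5 uses a compactness argument familiar from nearest-neighbor prediction [14].

Algorithm 2 builds on the extragradient method [15], its linear convergence under an error bound [16], growing sample batches [17], and truncated means [18]. Active-set identification for degenerate problems with exact gradients is studied in [19]. The main additions here are the gate and the bonus of Section VI-C.

## III. Repeated Constrained Power Control Game

### A. System Model

There are $N$ CR users and $M\ge1$ PUs. User $k$ has $N_k$ power levels, indexed in increasing order. Put $D=M+\sum_kN_k$, and let $\Delta$ be the product of the users' probability simplices.

Let $H_{t-1}$ contain everything that precedes the choice of actions in slot $t$. Given $H_{t-1}$, the users draw their actions $a_k^t$ independently from mixed strategies $p_k^t$. User $k$ then observes its utility $u_k^t$, and all users observe the same interference levels $\eta_1^t,\dots,\eta_M^t$. The users share a clock. They know their own indices, the numbers $N_k$ and the thresholds $C_l$.

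***Assumption A1 (stationarity on average):*** There are $H_{t-1}$-measurable arrays $U_k^t,Q_l^t$ with
$$E[u_k^t\mid H_{t-1},a^t]=U_k^t(a^t),\qquad E[\eta_l^t\mid H_{t-1},a^t]=Q_l^t(a^t),$$
and deterministic arrays $U_k,Q_l$ such that, almost surely,
$$\rho(t):=\sup_{s\ge t}\ \max_{V\in\{U_k,Q_l\}}\ \max_a\Big|\frac1s\sum_{\tau\le s}V^\tau(a)-V(a)\Big|\longrightarrow0. \tag{1}$$
The limiting interference is additive: $Q_l(a)=\sum_kq_{kl}(a_k)$.

***Assumption A2:*** These arrays, and the conditional second moments of $u_k^t,\eta_l^t$ given $(H_{t-1},a^t)$, are bounded by a known constant. We choose units so that this constant is $1$ and $|C_l|\le1$.

Arrays are extended multilinearly to mixed strategies.

***Assumption A3 (Slater):*** Some $\bar p\in\Delta$ has $Q_l(\bar p)<C_l$ for all $l$.

*Remark 1:* Suppose the channel evolves independently of the actions. Independent, identically distributed fading has $\rho=0$. A finite irreducible Markov channel has $\rho(t)=O(\sqrt{\ln\ln t/t})$, by the law of the iterated logarithm. Bounded stationary ergodic fading satisfies (1) by Birkhoff's theorem, in general with no rate.

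### B. Estimation over Windows

For $n\ge2$ put
$$\omega_n=\sqrt{2^{-n}\ln n},\qquad\rho_n=\rho(2^n).$$
Write $[x]_B$ for $x$ clipped to $[-B,B]$. Throughout, $L$ denotes a finite constant that may change from line to line. It may depend on the game and the sample path, but not on $n$, $j$ or $t$.

A *window of type $(n,j)$* is a prescribed interval of $w=\lceil2^n/j^2\rceil$ slots in which a profile $p$, chosen beforehand, is held fixed. Both algorithms use $O(n)$ windows with index $n$. For $n\ge3$ these lie in $(2^n,c_02^n]$, where $c_0$ is a constant.

Let $\zeta^t$ be one of the observations and $V$ its limiting array. Summing over the window, define
$$\hat V=\frac1w\sum_t[\zeta^t]_{1/\omega_n},\qquad \hat V(k,i)=\frac1{w\pi}\sum_t\mathbf 1\{a_k^t=i\}\,[\zeta^t]_{\sqrt\pi/\omega_n},$$
where the second estimate is used when $\pi=p_k(i)>0$.

***Lemma 1:*** Under A1 and A2, almost surely, for all large $n$ and all windows of type $(n,j)$,
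$$|\hat V-V(p)|\le Lj^2(\omega_n+\rho_n),\qquad|\hat V(k,i)-V(i,p_{-k})|\le Lj^2\big(\omega_n/\sqrt\pi+\rho_n\big).$$

*Proof:* We prove the second bound. For the first, drop the indicator and take $\pi=1$.

Let $Y^t=\pi^{-1}\mathbf 1\{a_k^t=i\}[\zeta^t]_{\sqrt\pi/\omega_n}$. Since $|x-[x]_B|\le x^2/B$, its conditional mean is within $\omega_n/\sqrt\pi$ of $V^t(i,p_{-k})$. Its conditional variance is at most $1/\pi$, and $|Y^t|\le1/(\omega_n\sqrt\pi)$.

We use Freedman's inequality [20]. A martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by more than $\sqrt{2vx}+2bx/3$ with probability at most $2e^{-x}$. Take $x=3\ln n$ and note that $\ln n/w\le j^2\omega_n^2$. The average of $Y^t-E[Y^t\mid H_{t-1}]$ is then at most $7j^2\omega_n/\sqrt\pi$ in absolute value, except with probability $2n^{-3}$. By Borel–Cantelli there are finitely many exceptions.

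Finally, the sum of $V^t(a)-V(a)$ over the window is a difference of two partial sums from (1). Its absolute value is at most $2c_02^n\rho_n$. Average over $a_{-k}\sim p_{-k}$ and divide by $w$. ■

## IV. Nash Equilibrium and Problem Statement

***Definition 1:*** A profile $p$ is a *Nash equilibrium* if $Q(p)\le C$ and each $p_k$ maximizes $U_k(\cdot,p_{-k})$ subject to $Q(\cdot,p_{-k})\le C$.

Let $Z=\Delta\times\mathbb R_+^M$. A point $z=(p,\lambda)$ has $N$ *simplex blocks* and one *multiplier block*, numbered $0$. For $\chi\in[0,1]$ define
$$F_{k,i}(z;\chi)=-\chi U_k(i,p_{-k})+\sum_l\lambda_lQ_l(i,p_{-k}),\qquad F_{0,l}(z;\chi)=C_l-Q_l(p). \tag{2}$$
Put $F(z)=F(z;1)$ and
$$Z^*=\{z\in Z:\ \langle F(z),z'-z\rangle\ge0\ \text{ for all }z'\in Z\}.$$
Thus $(p,\lambda)\in Z^*$ means that each $p_k$ maximizes the Lagrangian $U_k-\lambda^\top Q$, that $Q(p)\le C$, and that $\lambda^\top(C-Q(p))=0$.

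Let $\mathcal E$ be the set of such $p$. These are Rosen's normalized equilibria [21]. They are Nash equilibria, because a feasible deviation gains at most $\lambda^\top(C-Q(p))=0$.

The problem is to make the strategies $p^t$ that are actually played approach $\mathcal E$. All exploration and signaling is included in $p^t$. Each algorithm uses one of the following two conditions.

***Assumption A4 (audibility):*** For every $k$,
$$g_k:=\frac1{2M}\sum_l\big(q_{kl}(N_k)-q_{kl}(1)\big)>0.$$

The $g_k$ are unknown, and $g_k\le1$ by A2. In the model of [1], A4 holds when every user has at least two power levels and a positive mean gain to some active PU.

***Assumption A5 (diagonal concavity):*** With $v_k(p)=(U_k(i,p_{-k}))_i$,
$$\sum_k\langle v_k(p)-v_k(p'),\,p_k-p_k'\rangle\le0\qquad\text{for all }p,p'\in\Delta.$$

Rosen's condition with weights $r_k$ reduces to A5 when user $k$ multiplies its utility by $r_k$. We therefore assume that each user knows its own weight, which is not required in the statement of [1]. Theorem 1 does not use A5.

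## V. Properties of Nash Equilibrium

### A. Existence

No bound on the multipliers is known in advance, so we compactify them. Put
$$X=\Delta\times[0,1]^M,\qquad K(p,\mu)=F\big((p,\mu);\,1-\|\mu\|_\infty\big).$$
The field $K$ is continuous, and $\|K\|_\infty\le R:=M+1$. Let $\Pi_X$ be the Euclidean projection onto $X$.

***Lemma 2:*** Under A1–A3, if $x=(p,\mu)$ satisfies $x=\Pi_X(x-K(x))$, then $p\in\mathcal E$. In particular, $Z^*\neq\emptyset$.

*Proof:* Let $\chi=1-\|\mu\|_\infty$. The fixed-point condition says that each $p_k$ maximizes $\chi U_k-\mu^\top Q$. It also gives $Q_l(p)\ge C_l$ when $\mu_l>0$, and $Q_l(p)\le C_l$ when $\mu_l<1$.

If $\chi=0$, additivity implies that $p$ minimizes $\mu^\top Q$ over all of $\Delta$. Then
$$\mu^\top Q(p)\le\mu^\top Q(\bar p)<\mu^\top C\le\mu^\top Q(p),$$
a contradiction. Hence $\chi>0$ and $(p,\mu/\chi)\in Z^*$. A fixed point exists by Brouwer's theorem. ■

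### B. Diagonal Concavity Properties

The next lemma extends a fact known for two players [22].

***Lemma 3:*** Under A1, A2 and A5, there is a map $A(z)=Sz+c$, with $S^\top=-S$ and $\|S\|\le2D$, such that for $z\in Z$ the vector $F(z)-A(z)$ is constant within each simplex block and zero in block $0$.

*Proof:* Let $\Theta$ subtract the mean in each simplex block, and let $v'(p)$ be the Jacobian of $v$. In the relative interior of $\Delta$, A5 makes the symmetric part of $\Theta v'(p)\Theta$ negative semidefinite. Its trace is zero, because $v_k$ does not depend on $p_k$. Hence $\Theta v'(p)\Theta$ is skew-symmetric.

On tangent vectors, the form $\langle v''(p)[x,y],w\rangle$ is therefore symmetric in $(x,y)$ and antisymmetric in $(y,w)$. Applying the two swaps alternately three times shows that it equals its negative, so it vanishes. Thus $S_0=-\Theta v'(p)\Theta$ is constant on $\Delta$.

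Let $B_{l,(k,i)}=Q_l(i,\bar p_{-k})$. By additivity, $Q(p)-Bp$ is constant on $\Delta$, and $Q_l(i,p_{-k})-B_{l,(k,i)}$ does not depend on $i$. So we may take
$$S=\begin{pmatrix}S_0&B^\top\\-B&0\end{pmatrix}.$$
The entries of $v'$ and $B$ are bounded by $1$, which gives $\|S\|\le\|S_0\|+\|B\|\le2D$. ■

In particular, A5 always holds with equality, and it does not imply uniqueness. Replacing $F$ by $A$ changes neither $Z^*$ nor any projection onto $Z$.

***Lemma 4:*** Under A1–A3 and A5, there are $z^\circ\in Z^*$ and $s^\circ\ge0$ such that every coordinate of $z^\circ+s^\circ$ is positive and
$$\langle A(z^\circ),y-z^\circ\rangle=\langle s^\circ,y\rangle\qquad\text{for all }y\in Z.$$

*Proof:* Write $Z=\{z\ge0:Ez=\mathbf 1\}$ and $s(z,\nu)=Sz+c-E^\top\nu$. By linear programming duality, a point $z\in Z$ lies in $Z^*$ exactly when some $\nu$ has $s(z,\nu)\ge0$ and $\langle s(z,\nu),z\rangle=0$.

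On the polyhedron $\{z\in Z,\ s(z,\nu)\ge0\}$, skew-symmetry gives $\langle s(z,\nu),z\rangle=c^\top z-\mathbf 1^\top\nu$. Minimizing this is a linear program with value $0$. Its dual maximizes the negative of the same objective over the same polyhedron, and $s$ is the dual slack of the variable $z$.

The Goldman–Tucker theorem [23] states that a solvable linear program has a strictly complementary optimal primal–dual pair. Here it gives optimal points $(z,\nu)$ and $(z',\nu')$ with $z+s(z',\nu')>0$. Let $(z^\circ,\nu^\circ)$ be their midpoint and $s^\circ=s(z^\circ,\nu^\circ)$. The identity follows from $E(y-z^\circ)=0$ and $\langle s^\circ,z^\circ\rangle=0$. ■

## VI. Learning Algorithms

### A. Measuring the Lagrangian Field

Both algorithms run in epochs $n=2,3,\dots$. To *measure at* $z=(p,\lambda)$ in a window of type $(n,j)$, user $k$ plays
$$\tilde p_k=(1-\omega_n)p_k+\omega_n\mathbf 1/N_k$$
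and substitutes the estimates of Section III-B into (2). User $k$ obtains its own block of $\hat F$, and all users obtain the same block $0$. By Lemma 1, for large $n$,
$$\begin{aligned}|\hat F_{k,i}-F_{k,i}|&\le Lj^2(1+\|\lambda\|)\big(\omega_n/\sqrt{\tilde p_k(i)}+\rho_n\big),\\ |\hat F_{0,l}-F_{0,l}|&\le Lj^2(\omega_n+\rho_n).\end{aligned} \tag{3}$$
Note that $\omega_n/\sqrt{\tilde p_k(i)}\le\sqrt{N_k\omega_n}$. The same procedure and bounds apply to $K$.

### B. The General Case

The users maintain a common list of records $(x_m,y_m)$, where $y_m$ estimates $K(x_m)$. The first record is an agreed point $x_1\in X$ with $y_1=0$. Put
$$\delta_m(x)=\|x-x_m\|+\frac1m,\qquad\delta^{(n)}(x)=\min_{m<n}\delta_m(x).$$
The *forecast* $f_n(x)$ is the average of the $y_m$, $m<n$, with weights proportional to $(2\delta^{(n)}(x)-\delta_m(x))_+$. It is continuous in $x$.

**Algorithm 1 (Forecast-Based Power Control).** Every window in epoch $n$ has type $(n,1)$.

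*Step 1:* Let $x_n=(p_n,\mu_n)$ be the first point, in an agreed enumeration of the rational points of $X$, such that
$$\|x_n-\Pi_X(x_n-f_n(x_n))\|<1/n.$$
It exists by Brouwer's theorem and continuity.

*Step 2:* Measure $K$ at $x_n$. User $k$ computes its forecast errors $s_{k,i}=[\hat K_{k,i}-f_{n,k,i}(x_n)]_1$.

*Step 3:* For each pair $(k,i)$ in turn, use two windows in which the other users play $p_n$. With $s=s_{k,i}$, $s_\pm=\max(\pm s,0)$ and unit vectors $\mathbf e_1,\mathbf e_{N_k}$, user $k$ plays
$$(1-|s|)p_{n,k}+s_+\mathbf e_{N_k}+s_-\mathbf e_1,\quad\text{then}\quad(1-|s|)p_{n,k}+s_+\mathbf e_1+s_-\mathbf e_{N_k}.$$
All users compute $\hat s_{k,i}$, the value of $\frac1{2M}\sum_l\hat Q_l$ in the first window minus its value in the second.

*Step 4:* Record
$$y_{n,k,i}=[f_{n,k,i}(x_n)+\hat s_{k,i}]_R,\qquad y_{n,0,l}=[\hat K_{0,l}]_R.$$

The records depend only on the interference reports, so the users always agree on them. The strength of a signal equals the current forecast error, so it needs no schedule matched to $\rho$.

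### C. The Diagonally Concave Case

Fix $0<\gamma\le1/(4D)$. Fix positive integers $J_n$ with
$$J_n\le J_{n+1}\le J_n+1,\qquad J_n\to\infty,\qquad J_n=o(\sqrt n).$$
They may grow arbitrarily slowly. Put
$$\sigma_n=\frac1{n^2\,(1+n-\lfloor\sqrt n\rfloor^2)}.$$
Then $n^{-3}\le\sigma_n\le n^{-2}$ and $\sum_nJ_n\sigma_n<\infty$. Also $\sigma_{n+1}\ge\sigma_n/3$ for large $n$.

The projection onto $Z$ is $\Pi(v)=h(v)_+$. Here $h(v)=v$ in block $0$. In a simplex block, $h_i(v)=v_i-\tau$, where $\tau$ is the unique solution of $\sum_i(v_i-\tau)_+=1$. The map $h$ is continuous and is unchanged when a constant is added to a simplex block.

The *gate* $\Gamma_{n,j}$ keeps each block of a vector whose norm lies in $[j^3\omega_n,\sigma_n]$ and sets the other blocks to zero.

**Algorithm 2 (Gated Extragradient Power Control).** Start from any $z\in Z$. User $k$ updates block $k$, and all users update identical copies of block $0$. Each block has a counter $m_k$, initially $1$. Epoch $n$ consists of the following.

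*Step 1 (short steps):* For $j=J_n,J_n-1,\dots,2$, use two windows of type $(n,j)$ to measure at $z$ and then at $y$, setting
$$y=z+\Gamma_{n,j}\big(\Pi(z-\gamma\hat F(z))-z\big),\qquad z\leftarrow z+\Gamma_{n,j}\big(\Pi(z-\gamma\hat F(y))-z\big).$$

*Step 2 (bonus):* Measure at $z$ in a window of type $(n,1)$. Put $v=z-\gamma\hat F(z)$ and $b=0$. In each block $k$ that has a coordinate with $|h_i(v)|\le1/m_k$, take the first such $i$, set $b_i=4/m_k$, and then increase $m_k$ by one.

*Step 3 (long step):* Put $y=\Pi(v+b)$. Measure at $y$ in a window of type $(n,1)$, and set $z\leftarrow\Pi(z-\gamma\hat F(y)+b)$.

*Remark 2:* The long step is reliable under A1 alone, and the short steps supply speed. The upper gate limits their effect when the environment averages slowly. The lower gate stops them from reacting to sampling noise. The bonus moves play away from equilibria at which an unused power level is also optimal, since the utility of such a level is measured poorly.

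## VII. Convergence Analysis and Learning Rate

### A. Convergence Analysis

***Lemma 5:*** For any sequence $x_n\in X$ and any bounded sequence $y_n$,
$$\limsup_n\|f_n(x_n)-K(x_n)\|_\infty\le\limsup_n\|y_n-K(x_n)\|_\infty.$$

*Proof:* We claim that $\delta^{(n)}(x_n)\to0$. Otherwise it is at least some $\epsilon>0$ along a subsequence on which $x_n$ converges. Two late members $m<n$ of this subsequence have $\delta_m(x_n)<\epsilon$, a contradiction.

Every record with positive weight at $x_n$ satisfies $\|x_m-x_n\|+1/m<2\delta^{(n)}(x_n)$. So, uniformly over these records, $m\to\infty$ and $\|x_m-x_n\|\to0$. Uniform continuity of $K$ gives the result. ■

***Theorem 1:*** Under A1–A4, Algorithm 1 satisfies $\operatorname{dist}(p^t,\mathcal E)\to0$ almost surely.

*Proof:* Fix a sample path on which (1) and Lemma 1 hold. For a pair $(k,i)$, let $\theta=K_{k,i}(x_n)-f_{n,k,i}(x_n)$, so that $|\theta|\le2R$. By (3), $s_{k,i}=[\theta]_1+o(1)$.

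The two strategies in Step 3 differ by $s_{k,i}(\mathbf e_{N_k}-\mathbf e_1)$. Lemma 1 therefore gives $\hat s_{k,i}=g_k[\theta]_1+o(1)$. Clipping to $[-R,R]$ does not increase the distance to $K_{k,i}(x_n)$. Hence
$$|y_{n,k,i}-K_{k,i}(x_n)|\le|\theta|-g_k\min(|\theta|,1)+o(1)\le\Big(1-\frac{g_k}{2R}\Big)|\theta|+o(1).$$
In block $0$ the recorded error is $o(1)$.

Let $\ell_f$ and $\ell_y$ be the left and right sides in Lemma 5. Both are finite, and we have shown that
$$\ell_f\le\ell_y\le\Big(1-\frac{\min_kg_k}{2R}\Big)\ell_f.$$
Therefore $\ell_f=0$.

It follows that all signals $s_{k,i}$ tend to zero, so $p^t=p_n+o(1)$ throughout epoch $n$. Step 1 also gives $\|x_n-\Pi_X(x_n-K(x_n))\|\to0$. By Lemma 2, every limit point of $p_n$ lies in $\mathcal E$. Compactness of $\Delta$ completes the proof. ■

*Remark 3:* Algorithm 1 solves a fixed-point problem in each epoch, and we claim neither a rate nor computational efficiency for it. It also reveals information about utilities through the interference. Algorithm 2 uses only projections and has no signaling step.

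### B. Learning Rate

For Algorithm 2 write $z^t=(p^t,\lambda^t)$, where $\lambda^t$ is the multiplier of the point being measured in slot $t$.

***Theorem 2:*** Under A1–A3 and A5, Algorithm 2 has the following properties on almost every sample path.

(i) $\operatorname{dist}(z^t,Z^*)\to0$.

(ii) If $\sum_n\rho(2^n)<\infty$, then $z^t$ converges to a point $z^\infty\in Z^*$.

(iii) If $\rho(t)=O(t^{-\alpha})$ with $0<\alpha<1/2$, then
$$\|z^t-z^\infty\|=O\big(J_{\lfloor\log_2t\rfloor}^4\,t^{-\alpha}\big).$$

(iv) If $\rho(t)=O(\sqrt{\ln\ln t/t})$, then
$$\|z^t-z^\infty\|^2=O(\ln\ln t/t).$$

The limit and the implied constants may depend on the game and the sample path. The algorithm does not use $\rho$ or $\alpha$.

*Proof:* See the Appendix. ■

*Remark 4:* The proofs use only that $\omega_n\le1$, that $\omega_n^2\ge2^{-n}\ln n$ for large $n$, and that $\omega_{n+1}/\omega_n$ has a limit in $(0,1)$. If $\alpha$ is known, we may take $\omega_n=2^{-\alpha n}$. The proof of (iv) then gives $O(t^{-\alpha})$ in (iii), with no extra factor.

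***Corollary 1:*** Under the hypotheses of Theorem 1 or Theorem 2, the corresponding algorithm satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{\tau\le t}\eta_l^\tau\le C_l\qquad\text{almost surely, for every }l.$$

*Proof:* The martingale strong law lets us replace $\eta_l^\tau$ by $Q_l^\tau(p^\tau)$. Both proofs show that play in epoch $n$ is $p_n+o(1)$ for a profile $p_n$ with $\operatorname{dist}(p_n,\mathcal E)\to0$. By (1), the first $w$ slots of that epoch contribute $wQ_l(p_n)+o(2^n)\le wC_l+o(2^n)$. Sum over the epochs. ■

### C. Lower Bounds

A *rule* is any measurable, possibly randomized, map from past observations to mixed strategies.

***Theorem 3:*** Consider one user with powers $\{0,1\}$ and one PU, and let $\pi^t$ be the probability of power $1$. For every rule there are environments satisfying A1–A5, after a change of units, with the following properties.

(a) There is one with $\rho=0$ and a unique equilibrium $\pi^*$ in which, almost surely,
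$$\limsup_t\sqrt{t/\ln\ln t}\;|\pi^t-\pi^*|\ge1/2.$$

(b) For each $0<\alpha<1/2$, there is a deterministic one with $\rho(t)=O(t^{-\alpha})$ and a unique equilibrium $\pi^*$ in which, almost surely, $\limsup_tt^\alpha|\pi^t-\pi^*|>0$.

(c) There is a deterministic one in which, with positive probability, $\pi^t$ does not converge to any equilibrium.

*Proof:* For (a) and (b), take $u^t=a^t\in\{0,1\}$, $\eta^t=a^t+\nu_t$ and $C_1=1$. If the background $\nu_t$ has long-run mean $\theta\in(0,1)$, the unique equilibrium is $\pi^*=1-\theta$. The quantity $\hat\theta_t=1-\pi^{t+1}$ is a function of $\nu_1,\dots,\nu_t$ and the user's independent randomness.

(a) Draw $\theta\sim\mathcal N(0,1)$ and, given $\theta$, let the $\nu_t$ be independent $\mathcal N(\theta,1)$. Put $t_j=17^j$, and let $Y_j$ be the mean of $\nu_t$ over $t_j<t\le t_{j+1}$.

Given the user's randomness and $\nu_1,\dots,\nu_{t_j}$, the variable $Y_j$ is Gaussian with variance at least $1/(t_j+1)$. So the event
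$$|Y_j-\hat\theta_{t_j}|\ge\sqrt{\ln j/(t_j+1)}$$
has conditional probability at least $\Pr\{\mathcal N(0,1)\ge\sqrt{\ln j}\}$. These probabilities have infinite sum. By the conditional Borel–Cantelli lemma, the event occurs infinitely often.

On the other hand, $Y_j-\theta\sim\mathcal N(0,1/(16t_j))$. Thus $|Y_j-\theta|>\frac12\sqrt{\ln j/t_j}$ has probability at most $2j^{-2}$ and occurs finitely often. Since $\ln\ln t_j\sim\ln j$, the claimed bound holds almost surely. By Fubini's theorem it holds for almost every fixed $\theta\in(0,1)$.

(b) Let $\varsigma_0,\varsigma_1,\dots$ be independent uniform signs, and let $c_\alpha=(1-2^{-\alpha})/4$. Put
$$\nu_t=\frac12+c_\alpha\sum_{j:\,2^j<t}\varsigma_j2^{-\alpha j},\qquad\theta=\lim_t\nu_t.$$
Then $\theta\in[1/4,3/4]$ and $|\nu_t-\theta|\le t^{-\alpha}/4$, so $\rho(t)=O(t^{-\alpha})$.

Flipping $\varsigma_j$ moves $\theta$ by $2c_\alpha2^{-\alpha j}$ and leaves $\hat\theta_{2^j}$ unchanged. So, given the user's randomness and the earlier signs, the event $E_j=\{|\hat\theta_{2^j}-\theta|\ge c_\alpha2^{-\alpha j}\}$ has probability at least $1/2$. By Lévy's zero–one law, $\bigcup_{j\ge m}E_j$ has probability one for every $m$. Fubini's theorem lets us fix the signs.

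(c) Take $\eta^t=a^t/2$, $C_1=1$ and $u^t=\theta_ta^t$. We may assume that the rule converges almost surely to the equilibrium whenever $\theta_t$ is eventually a nonzero constant, since otherwise we are done.

Define $\theta_t=(-1)^m/m$ on successive intervals $(T_{m-1},T_m]$. If this value were kept forever, $\pi^t$ would tend to $1$ for even $m$ and to $0$ for odd $m$. Choose $T_m$ so that $\pi^{T_m}$ is within $1/4$ of that limit with probability at least $1-2^{-m}$. Later values of $\theta_t$ do not affect this probability.

Since $\theta_t\to0$, A1 holds. By Borel–Cantelli, $\pi^t$ almost surely oscillates forever. ■

## VIII. Application to the Transmission-Rate Game

Expected Shannon rates need not satisfy A5. They are, however, concave and nondecreasing in the user's own power. This is enough to obtain the rates of Theorem 2 at any strength of mutual interference.

***Corollary 2:*** Assume A1–A3, with power levels $0\le P_k(1)<\dots<P_k(N_k)$ and $N_k\ge2$. Suppose that
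$$Q_l(a)=n_l+\sum_kG_{kl}P_k(a_k),\qquad G_{kl}\ge0,$$
and that each $U_k(\cdot,a_{-k})$ is a concave nondecreasing function of user $k$'s power. Run Algorithm 2 with $\sqrt{P_k(a_k^t)/P_k(N_k)}$ in place of $u_k^t$. Then Theorem 2 holds for this substitute game, and each of its equilibria is a Nash equilibrium of the original game.

*Proof:* Each substitute utility depends only on the user's own action, so A5 holds. Let $p$ be an equilibrium of the substitute game. Given $p_{-k}$, the feasible strategies of user $k$ are those with mean power at most some $\bar x\in[P_k(1),P_k(N_k)]$.

Consider the mixture of two adjacent levels with mean $\bar x$. Jensen's inequality, applied to the piecewise linear interpolant, shows that it maximizes the expectation of every concave nondecreasing function. For the square root it is the unique maximizer. Hence it equals $p_k$, and $p_k$ also maximizes $U_k(\cdot,p_{-k})$. ■

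These equilibria satisfy Definition 1, which is the notion in [1, eq. (17)]. They need not be normalized equilibria of the original game.

## IX. Conclusion

Under A1–A3, convergence of the environment's time averages suffices to learn the equilibrium set, provided the users are audible or the game is diagonally concave with known weights. In the second case, one rule attains the optimal squared error $\ln\ln t/t$ under finite-state Markov fading. It also follows every slower polynomial speed, up to an arbitrarily slowly growing factor.

We do not know whether that factor can be removed when the speed is unknown. We also do not know whether Theorem 1 holds without audibility.

## X. Appendix: Proof of Theorem 2

Fix a sample path on which (1) and Lemma 1 hold. All estimates below are for large $n$. Write $d(z)=\operatorname{dist}(z,Z^*)$. Let $z_n$ be the state at the start of epoch $n$, let $d_n=d(z_n)$, and let $b_n$ be that epoch's bonus vector.

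### A. One Step

By Lemma 3, an ungated step from $z$ has the form
$$y=\Pi(z-\gamma A(z)+b+e),\qquad z^+=\Pi(z-\gamma A(y)+b+e'),$$
where $e,e'$ are the measurement errors multiplied by $-\gamma$. Denote these points by $Yz$ and $Tz$ when $b=e=e'=0$.

***Lemma 6:*** For every $x\in Z$,
$$\begin{aligned}\|z^+-x\|^2\le{}&\|z-x\|^2-\tfrac34\|y-z\|^2-2\gamma\langle A(x),y-x\rangle\\&+2\langle b+e',y-x\rangle+2\langle e-e',y-z^+\rangle.\end{aligned} \tag{4}$$

*Proof:* Put $g=\gamma A(z)-b-e$ and $g'=\gamma A(y)-b-e'$. The two projection inequalities give
$$\|z^+-x\|^2\le\|z-x\|^2-\|z^+-z\|^2+2\langle g',x-z^+\rangle,$$
$$2\langle g,y-z^+\rangle\le\|z^+-z\|^2-\|y-z\|^2-\|z^+-y\|^2.$$
Split
$$\langle g',x-z^+\rangle=\langle g',x-y\rangle+\langle g'-g,y-z^+\rangle+\langle g,y-z^+\rangle.$$
Here $g'-g=\gamma S(y-z)+e-e'$. Since $\gamma\|S\|\le1/2$,
$$2\gamma\langle S(y-z),y-z^+\rangle\le\tfrac14\|y-z\|^2+\|y-z^+\|^2.$$
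Finally, skew-symmetry gives $\langle A(y),y-x\rangle=\langle A(x),y-x\rangle$. Adding these relations yields (4). ■

Apply (4) without bonus or errors, taking $x$ to be the point of $Z^*$ nearest to $z$. This gives
$$d(Tz)^2\le d(z)^2-\tfrac34\|Yz-z\|^2,\qquad\|Yz-z\|\le2d(z),\qquad\|Tz-z\|\le2d(z). \tag{5}$$

We use the error bound for a solvable affine variational inequality on a polyhedron [24], [16]. It provides $\epsilon,\tau>0$ such that $d(z)\le\tau\|Yz-z\|$ whenever $\|Yz-z\|\le\epsilon$. On a bounded subset of $Z$, the restriction can be dropped by enlarging $\tau$. So each bounded subset has a $\beta\in(0,1)$ with
$$d(Tz)\le\beta\,d(z). \tag{6}$$

***Lemma 7:*** If coordinate $i$ receives the bonus $4\kappa$, where $\kappa=1/m_k$, then $\kappa\le y_i\le5\kappa$.

*Proof:* Write $h=h(v)$, so that $|h_i|\le\kappa$. In block $0$ we have $y_i=h_i+4\kappa$, and the claim follows.

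In a simplex block, the bonus raises the threshold $\tau$ by some $\delta\ge0$. So $y_i=(h_i+4\kappa-\delta)_+\le5\kappa$. If $y_i<\kappa$, then $\delta>2\kappa$, and the other coordinates of the block sum to at most $(1-2\kappa)_+$. The whole block would then sum to less than $\kappa+(1-2\kappa)_+\le1$, which is impossible. ■

### B. Proof of (i)

We first show that $z_n$ is bounded. The short steps of epoch $n$ move the state by at most $\sqrt{N+1}\,J_n\sigma_n=o(1)$ in total. Let $z$ be the state after them.

In the long step, $y-z$ and $z^+-z$ are bounded. Indeed, the simplices are bounded, and so are $b$ and block $0$ of $\hat F$. By (3), the errors $e,e'$ are $o(1)(1+\|z\|)$ in the simplex blocks and $o(1)$ in block $0$.

Apply (4) with $x=\bar z=(\bar p,0)$. Taken block by block, the error terms are $o(1)(1+\|z\|)$. Lemma 7 bounds $\langle b,y-\bar z\rangle$ above by a constant. By A3, $\langle A(\bar z),y-\bar z\rangle\ge c_1\|y\|-L$ for some $c_1>0$. Including the short steps, we obtain
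$$\|z_{n+1}-\bar z\|^2\le\|z_n-\bar z\|^2-(2\gamma c_1-o(1))\|z_n\|+L.$$
So the distance to $\bar z$ decreases whenever it is large. Its increments are bounded, and hence $z_n$ is bounded. Fix $\beta$ in (6) for a bounded set containing all the states.

Put $\xi_n=\sqrt{\omega_n}+\rho_n+J_n\sigma_n$. Projections are nonexpansive, so (3) and (6) give
$$d_{n+1}\le\beta d_n+L(\xi_n+\|b_n\|). \tag{7}$$
By (5), both $z_{n+1}$ and every $z^t$ in epoch $n$ lie within
$$L(d_n+\xi_n+\|b_n\|) \tag{8}$$
of $z_n$. The $m$-th bonus of a block is $4/m$, so $b_n\to0$. Also $\xi_n\to0$. Thus $d_n\to0$, and (i) follows.

### C. Proof of (ii)

Now $\sum_n\xi_n<\infty$. Apply (4) with $x=z^\circ$ from Lemma 4. Its third term is $-2\gamma\langle s^\circ,y\rangle$, a sum of nonpositive terms. By Lemma 7, a coordinate with bonus $4\kappa$ contributes to $-2\gamma\langle s^\circ,y\rangle+2\langle b,y-z^\circ\rangle$ at most
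$$-2\gamma s_i^\circ\kappa+8\kappa(5\kappa-z_i^\circ)\le-c_2\kappa+40\kappa^2,$$
where $c_2=\min_i(2\gamma s_i^\circ+8z_i^\circ)>0$. Therefore
$$\|z_{n+1}-z^\circ\|^2\le\|z_n-z^\circ\|^2+L\xi_n-\sum_{\text{bonuses in epoch }n}(c_2\kappa-40\kappa^2).$$

In each block, the successive values of $\kappa$ are $1,1/2,1/3,\dots$. Their squares are summable, but they are not. Infinitely many bonuses would make the squared distance negative, so only finitely many occur.

Then (7) gives $\sum_nd_n<\infty$, and (8) shows that $z^t$ converges to some $z^\infty\in Z^*$. This proves (ii).

We record one more consequence. Put $v^\infty=z^\infty-\gamma A(z^\infty)$, so that $z^\infty=h(v^\infty)_+$. After the last bonus, the counters are constant and every coordinate in Step 2 has $|h_i(v)|>1/m_k$. By continuity,
$$h_i(v^\infty)\ne0\quad\text{for every coordinate }i. \tag{9}$$

### D. Proof of (iii) and (iv)

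Let $\epsilon_n=2^{-\alpha n}$ in case (iii) and $\epsilon_n=\omega_n$ in case (iv). In both cases $\omega_n+\rho_n=O(\epsilon_n)$, and $\epsilon_{n+1}/\epsilon_n$ has a limit in $(0,1)$. Part (ii) applies, so there are no bonuses for large $n$.

*1) Errors on unused coordinates have no effect.* Let $I$ be the support of $z^\infty$. By (9), for $v$ near $v^\infty$, the projection $\Pi(v)$ vanishes off $I$ and depends only on the coordinates of $v$ in $I$.

All errors in epoch $n$ are $O(J_n^2(\sqrt{\omega_n}+\rho_n))=o(1)$. So, up to constants in the simplex blocks, every vector projected in that epoch tends to $v^\infty$. We may therefore set the errors off $I$ to zero without changing any iterate.

On $I$, the probabilities $\tilde p_k(i)$ are bounded below. By (3), we may thus assume in step $j$ that
$$\|e\|,\ \|e'\|\le Lj^2\epsilon_n.$$

*2) Estimates for a gated step.* Call the two vectors to which the gate is applied the *proposed moves*. We regard the long step as step $j=1$, with no gate.

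Each block of $y$ equals the corresponding block of $z$ or of the first projection. So (5) gives $\|y-Yz\|\le2d(z)+\|e\|$. The second projection is within $\frac12\|y-Yz\|+\|e'\|$ of $Tz$. Using (5) again,
$$\text{both proposed moves have norm at most }3d(z)+Lj^2\epsilon_n. \tag{10}$$
If both norms are at most $\sigma_n$, the gate changes each move by at most $\sqrt{N+1}\,j^3\omega_n$. In that case (6) gives
$$d(z^+)\le\beta\,d(z)+Lj^3\epsilon_n. \tag{11}$$

*3) The upper gate is eventually inactive.* Call epoch $n$ *good* if $d_n\le\sigma_n/4$. Note that $\sigma_n\ge n^{-3}$, while $J_n^4\epsilon_n$ decays exponentially.

In a large good epoch, induction over the steps using (10) and (11) shows that $d(z)\le d_n+LJ_n^4\epsilon_n$ throughout and that every proposed move is smaller than $\sigma_n$. So (11) holds at every step, and
$$d_{n+1}\le\beta^{J_n}d_n+L\epsilon_n\sum_{j\ge1}\beta^{j-1}j^3\le\beta^{J_n}d_n+L\epsilon_n. \tag{12}$$
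Since $\beta^{J_n}\to0$ and $\sigma_{n+1}\ge\sigma_n/3$, the next epoch is good as well.

It remains to find one large good epoch. Take $n=m^2$, so that $\sigma_n=n^{-2}$. For $m^2-m\le n'<m^2$ we have $\sigma_{n'}\le1/(m\,n'^2)$ and $J_{n'}=o(m)$. Hence $\xi_{n'}=o(n^{-2})$. Iterating (7) over these $m$ epochs gives
$$d_n\le L\beta^m+o(n^{-2})=o(\sigma_n).$$
Thus all large epochs are good. Since $\beta^{J_n}\to0$ and $\epsilon_{n+1}/\epsilon_n$ is bounded below, (12) yields
$$d_n=O(\epsilon_n). \tag{13}$$

*4) Case (iii).* By (11) and (13), $d(z)=O(J_n^3\epsilon_n)$ throughout epoch $n$. By (10), all moves in the epoch total $O(J_n^4\epsilon_n)$. These bounds eventually decay geometrically, because $J_{n+1}/J_n\to1$.

Sum over epochs $n,n+1,\dots$ and add the exploration term $O(\omega_n)$. This gives $\|z^t-z^\infty\|=O(J_n^4\epsilon_n)$ for $t$ in epoch $n$. Since $2^n<t\le c_02^n$, (iii) follows.

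*5) Case (iv).* As long as the state still equals $z_n$, (10) and (13) bound both proposed moves of step $j$ by $L_1j^2\omega_n$, with $L_1$ independent of $n$ and $j$. For $j>\max(L_1,1)$, this is below the lower gate $j^3\omega_n$, so $y=z^+=z_n$.

The steps run in decreasing order of $j$, so only a bounded number of final steps can move. By (10), (11) and (13), each of these moves is $O(\omega_n)$. Summing over the epochs as before,
$$\|z^t-z^\infty\|=O(\omega_n)=O\big(\sqrt{\ln\ln t/t}\big).\qquad■$$
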